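# A Short Proof of the Geman–Reynolds Step Edge Bound, with a Correction at Free Borders

Claude

*Autonomous unpublished manuscript*

**Abstract**—An image is to be restored from data degraded by a known space-invariant blur and white Gaussian noise. One minimizes an energy consisting of a penalty on $k$th order differences plus $\lambda$ times the squared residual. For the penalty $\phi(u)=-(1+|u|)^{-1}$, Geman and Reynolds gave an explicit bound on $\lambda$ under which, with high probability, every change of a single pixel raises the energy of a horizontal or vertical step edge. The bound is proportional to a constant equal to $2,5,14$ for $k=1,2,3$.

We prove this in two short steps, for all orders at once. A reflection pairs each difference that may decrease with one that increases at least as much, and the bound is then the maximum of a parabola. The constants obtained are $2,6,14,\dots$. The proof covers every pixel that has its full set of cliques, which is the case treated in the original proof. It therefore covers the whole lattice when the surrounding values are given.

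If cliques are dropped at the border, the original constants can fail there. For an edge at least $2k$ pixels from the sides parallel to it, in a lattice at least $k+1$ pixels long, we show that the best constant valid for all pixels, blurs and parameters is $1$.

**Index Terms**—Concave penalties, coordinate-wise minima, deblurring, higher order differences, smoothing parameter, subadditivity.

## I. Introduction

### A. The Step Edge Problem

Let $S\subseteq S_0$ be finite rectangles in $\mathbb Z^2$. An image $X^0$ on $S_0$ is observed on $S$ through

$$Y=\mathcal KX^0+\eta,\qquad (\mathcal KX)_r=\sum_{s\in S_0}\gamma_{r-s}X_s .$$

The blur coefficients $\gamma_r$ sum to one and may have either sign. The $\eta_r$ are independent Gaussian variables with mean $0$ and variance $\sigma^2>0$. Geman and Reynolds [3] restore $X^0$ by minimizing

$$\mathcal H(X)=\Phi(X)+\lambda\|Y-\mathcal KX\|^2,\qquad \Phi(X)=\sum_C\phi(D_CX/\Delta). \tag{1.1}$$

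Here $\lambda,\Delta>0$, the $D_C$ are differences of order $k$, and $\phi(u)=-(1+|u|)^{-1}$.

The result they single out as their main contribution is a rule for choosing $\lambda$ [3, Theorem 2]. It gives an explicit $\bar\lambda$ such that, for $\lambda\le\bar\lambda$, a step edge is very likely to have lower energy than every image differing from it at one pixel. That theorem is our subject.

### B. Summary of Results and Method

The proof in [3] rests on three lemmas. The first is an inequality derived from concavity. The second bounds the change in $\Phi$ by going through the positions of a pixel relative to the edge. It needs a separate count for each order, and only the count for $k=1$ is printed. The third minimizes a rational function by calculus, and the resulting two-branch formula must then be inverted to find $\bar\lambda$.

We replace the counts by one symmetry, which works for every order and every position relative to the edge. We replace the calculus and the inversion by one factorization, which exhibits $\bar\lambda$ as a constant divided by the maximum of a parabola. The result is Theorem 2 below. Its proof relies on no outside result, and it improves the second order constant from $5$ to $6$.

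One qualification is necessary. The proof in [3] assumes that each pixel has its full set of cliques, and the extension to the rest of $S_0$ is asserted without proof. Our proof covers all pixels with a full set of cliques, inside $S$ or not. At pixels that lose cliques to the border, the assertion is false in general. Theorem 3 shows this and supplies the correct constant for edges not too near the sides.

For completeness we also prove the other theorem of [3], on dual energies, for penalties continuous at the origin. That argument is standard and is independent of the rest. Theorems 1 and 2 are numbered as in [3], and their proofs, with that of Theorem 3, are in the Appendix.

### C. Related Work

From [3] we keep the form of the intermediate inequality (A.1), the use of subadditivity (the content of their first lemma), and the union bound over pixels. Weighing gains on vanishing coordinates against losses on the others is also familiar from null space conditions in sparse recovery; see Gribonval and Nielsen [4]. What we add to the proof is the reflection and the reduction to a parabola.

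Hurn and Jennison [6] extend the model and the selection rule to diagonal edges. We know of no earlier simplification of the proof in [3], although we have not seen the full text of [6]. Nikolova [7] studies in general how a penalty with a corner at the origin makes vanishing differences stable under noise.

The underlying scalar problem has reappeared in thresholding. Up to constants, $\phi$ is the transformed $\ell_1$ penalty, whose two-branch threshold Zhang and Xin [8, Theorem III.1] obtain through the roots of a cubic. Huang *et al.* [5, Section 3.1] express thresholds for several penalties $\rho$ as $\inf_{t>0}(t/2+\rho(t)/t)$, which is essentially the route of [3].

Dual energies were developed further by Charbonnier *et al.* [2]. For their derivation by conjugacy, see for example [1, Proposition 2.1].

## II. Cliques and Step Edges

Fix $k\ge1$. A *clique* $C$ is a rectangle of $p+1$ columns and $q+1$ rows, where $p,q\ge0$ and $p+q=k$. If $r$ is its lower left corner, then

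$$D_CX=\sum_{i=0}^p\sum_{j=0}^q(-1)^{i+j}\binom pi\binom qj X_{r+(i,j)} .$$

For $k=1,2,3$ these are, up to sign, the differences used in [3]. The clique is *horizontal* if $q=0$, *vertical* if $p=0$, and *mixed* otherwise. The number of mixed cliques through a site of $\mathbb Z^2$ is

$$m_k=\sum_{p=1}^{k-1}(p+1)(k-p+1),\qquad m_1=0,\quad m_2=4,\quad m_3=12 .$$

A *step edge* equals $0$ on one side of a horizontal or vertical line and $J>0$ on the other. By symmetry we take the line to be vertical, with $0$ on the left.

There are two natural ranges for the sum in (1.1). With a *given surround*, it runs over all cliques that meet $S_0$, and $X$ agrees with the step outside $S_0$. With a *free border*, it runs over the cliques contained in $S_0$.

Call $s\in S_0$ *complete* if every clique through $s$ occurs in the sum. With a given surround, all sites are complete. With a free border, a site is complete when it has at least $k$ further sites of $S_0$ in each of the four directions.

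*Note:* For $k\le3$ and the $7\times7$ and $9\times9$ blurs of [3], every site of $S$ is complete under either convention.

## III. The Dual Energy

In this section only, $\phi$ is a general penalty. Writing it as a lower envelope of quadratics turns (1.1) into an energy that is quadratic in $X$ for fixed auxiliary variables. We use the convention $\infty\cdot0=0$.

**Theorem 1:** *Let $\phi:[0,\infty)\to\mathbb R$ be continuous at $0$, with $\phi(0)=-1$, $\phi(\infty)=0$, and $\phi(\sqrt z)$ concave in $z$. Then there are $M\in(0,\infty]$ and a strictly decreasing $\psi$ on $[0,M]$, with $\psi(0)=0$ and $\psi(M)=-1$, such that*

$$\phi(u)=\min_{0\le b\le M}\big(bu^2+\psi(b)\big).$$

*Note:* Continuity at $0$ is tacit in [3] and cannot be omitted. If $\phi(u)=0$ for all $u>0$, the representation forces $\psi(b)\ge0$ for every finite $b$.

## IV. Choice of the Smoothing Parameter

Let $u^s$ be the image with the real value $u$ at $s$ and $0$ elsewhere. For $T\subseteq S_0$ put

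$$\Lambda_T=\{\eta:\ \mathcal H(X^0+u^s)>\mathcal H(X^0)\ \text{ for all } s\in T \text{ and } u\ne0\}.$$

Thus $\Lambda_{S_0}$ is the event that $X^0$ is a *coordinate-wise minimum* of $\mathcal H$.

Let $\beta=\sum_r\gamma_r^2$, and let $Q(x)$ be the probability that a standard normal variable exceeds $x$. Given $0<\epsilon<1$, define $d>0$ by $2Q(d)=\epsilon/|S_0|$. For $c>0$ set

$$\bar\lambda(c)=\begin{cases}c\big/\big(2\Delta\sqrt\beta\,\sigma d\big)&\text{if }\sigma\le\sqrt\beta\,\Delta/(2d),\\[2pt] c\big/\big(\sqrt\beta\,\Delta/2+\sigma d\big)^2&\text{if }\sigma\ge\sqrt\beta\,\Delta/(2d).\end{cases} \tag{4.1}$$

**Theorem 2:** *Let $X^0$ be a step edge of any size, let $T$ be the set of complete sites, and put $c_k=m_k+2$. If $0<\lambda\le\bar\lambda(c_k)$, then*

$$\Pr(\Lambda_T)\ge1-\epsilon .$$

*In particular, with a given surround, $X^0$ is a coordinate-wise minimum of $\mathcal H$ with probability at least $1-\epsilon$.*

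The idea is that only horizontal cliques detect a vertical edge. Whatever a horizontal clique saves when one pixel moves, its vertical mirror image pays back.

*Comments:*

1) We have $c_1=2$, $c_2=6$ and $c_3=14$. Since $\bar\lambda(c)$ is proportional to $c$, the values $2,5,14$ of [3] are included.

2) All real $u$ are allowed, so the conclusion also holds when grey levels are restricted to integers or to an interval.

3) The blur enters only through $\|\mathcal Ku^s\|\le\sqrt\beta\,|u|$. Sites that are only partly observed therefore need no separate treatment.

## V. Free Borders

Where the edge meets a free border, some mirror images are missing, and the constant has to be reduced.

**Theorem 3:** *Suppose the border is free, and that $S_0$ has at least $k+1$ rows and at least $2k$ columns on each side of a vertical step edge.*

a) *If $0<\lambda\le\bar\lambda(1)$, then $\Pr(\Lambda_{S_0})\ge1-\epsilon$.*

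b) *Let $s$ be the site of the top row just left of the edge, and suppose $\|\mathcal K1^s\|^2=\beta$. For every $c>1$ there are $J,\sigma,\epsilon$ such that $\Pr(\Lambda_{S_0})<1-\epsilon$ when $\lambda=\bar\lambda(c)$.*

The hypothesis in b) holds when $S=S_0$ and there is no blur. It also holds for horizontal motion blur, if $S$ has the same rows as $S_0$ and extends far enough on both sides of the edge. The remark at the end of the Appendix shows that the constants $5$ and $14$ also fail, for small $\epsilon$, whenever a corner of $S_0$ influences the data.

## VI. Conclusion

Both parts of the Geman–Reynolds formula have a direct explanation. At a complete site, the constant is two more than the number of mixed cliques. The two branches of (4.1) record whether the vertex of a parabola lies to the left or the right of the origin. As in [3], the results concern changes of one pixel and make no claim about global minima.

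## Appendix

### Proof of Theorem 1

The function $f(z)=\phi(\sqrt z)$ is continuous and concave with a finite limit, so it is nondecreasing. Define

$$M=\sup_{z>0}\frac{f(z)+1}{z},\qquad \psi(b)=\sup_{z\ge0}\big(f(z)-bz\big).$$

Then $\psi(0)=0$, and $\psi(M)=-1<\psi(b)$ for $b<M$.

By definition $f(z)\le bz+\psi(b)$. For $z=0$, equality holds at $b=M$. For $z>0$, it holds when $b$ is the slope of a supporting line at $z$, and this slope lies between $0$ and $(f(z)+1)/z\le M$.

Finally, let $0\le b<b'\le M$. The supremum defining $\psi(b')$ is attained at some $z$. If $z=0$, then $\psi(b')=-1<\psi(b)$. If $z>0$, then $\psi(b')<f(z)-bz\le\psi(b)$. ∎

### Proof of Theorem 2

Adding a constant to $\Phi$, we may replace $\phi(x/\Delta)$ by $g(x)=|x|/(\Delta+|x|)$. This function increases with $|x|$, and it is subadditive:

$$g(x+y)\le\frac{|x|+|y|}{\Delta+|x|+|y|}\le g(x)+g(y).$$

*Step 1: the reflection.* Add $u\ne0$ at a complete site $s$. For a clique $C$ through $s$, let $w_C$ be the coefficient of $X_s$ in $D_C$, a nonzero integer. By subadditivity, the term of $C$ falls by at most $g(w_Cu)$. If $C$ is *flat*, meaning $D_CX^0=0$, the term rises by exactly $g(w_Cu)\ge g(u)$.

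Since $X^0$ is constant on columns, all vertical and mixed cliques are flat. Reflection in the diagonal through $s$ pairs each horizontal clique through $s$ with a vertical one having the same $w_C$, so the total of a pair cannot fall. One of the two horizontal cliques that end at $s$ does not cross the edge, so its pair rises by at least $2g(u)$. Adding the $m_k$ mixed cliques gives, with $c=c_k$,

$$\Phi(X^0+u^s)-\Phi(X^0)\ge c\,g(u). \tag{A.1}$$

*Step 2: the parabola.* If $\mathcal K1^s=0$, the data term does not change and (A.1) suffices. For every other $s$, the component $\xi_s$ of $\eta$ along the unit vector $\mathcal K1^s/\|\mathcal K1^s\|$ is $N(0,\sigma^2)$. So with probability at least $1-2|S_0|Q(d)=1-\epsilon$, all these components satisfy $|\xi_s|<\sigma d$. Assume that they do.

Put $a=\sqrt\beta\,\Delta$ and $t=\|\mathcal Ku^s\|$. Since $0<t\le\sqrt\beta\,|u|$, we have $g(u)\ge t/(a+t)$. Hence

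$$\begin{aligned}\mathcal H(X^0+u^s)-\mathcal H(X^0)&\ge c\,g(u)+\lambda\big(t^2-2\langle\eta,\mathcal Ku^s\rangle\big)\\ &>\frac{ct}{a+t}-\lambda t\,(2\sigma d-t)\\ &=\frac{t}{a+t}\Big[c-\lambda\,(a+t)(2\sigma d-t)\Big].\end{aligned}$$

The parabola $(a+t)(2\sigma d-t)$ has its vertex at $t=\sigma d-a/2$. Its maximum over $t\ge0$ is therefore $2a\sigma d$ if $\sigma d\le a/2$, and $(a/2+\sigma d)^2$ otherwise. By (4.1) this maximum equals $c/\bar\lambda(c)$, so the bracket is nonnegative when $\lambda\le\bar\lambda(c)$. ∎

### Proof of Theorem 3

a) Step 2 applies to any $c>0$ and any set of sites satisfying (A.1). It is thus enough to prove (A.1) with $c=1$ for every $s\in S_0$. This is clear if all cliques through $s$ are flat, since there is at least one such clique.

Otherwise $s$ is within $k$ columns of the edge, so $S_0$ has at least $k$ columns on each side of $s$. All $k+1$ horizontal cliques through $s$ are then present, and one of those ending at $s$ is flat. Their total change is at least

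$$g(u)-\sum_{i=1}^k g\Big(\tbinom ki u\Big). \tag{A.2}$$

For each $0\le i\le p<k$, the lattice contains a clique of width $p+1$ with $s$ in its column number $i$. This clique is flat and has $|w_C|\ge\binom pi$. By subadditivity and the identity $\sum_{p=i}^{k-1}\binom pi=\binom k{i+1}$, these cliques together rise by at least

$$\sum_{i=0}^{k-1}\sum_{p=i}^{k-1}g\Big(\tbinom pi u\Big)\ge\sum_{i=0}^{k-1}g\Big(\tbinom k{i+1}u\Big).$$

This cancels the sum in (A.2) and leaves $g(u)$.

b) In the top row there is exactly one clique for each pair $(p,i)$ above, and it has $|w_C|=\binom pi$. Including the flat horizontal clique, the flat cliques through $s$ satisfy $\sum|w_C|=1+\sum_{p<k}2^p=2^k$.

The remaining cliques are horizontal, with $s$ in position $i=0,\dots,k-1$. For these, $w_C=(-1)^i\binom ki$ and $D_CX^0=(-1)^{i+1}\binom{k-1}iJ$ have opposite signs. The right derivative of $\Phi(X^0+u^s)$ at $u=0$ is therefore $\kappa/\Delta$, where

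$$\kappa=2^k-\sum_{i=0}^{k-1}\binom ki\Big(1+\tbinom{k-1}i\frac J\Delta\Big)^{-2}.$$

As $J\to0$, $\kappa$ decreases to $1$. Fix $J$ with $\kappa<c$.

Given $\epsilon$, take $\sigma=\sqrt\beta\,\Delta/(2d)$ and $\lambda=\bar\lambda(c)$. The right derivative of $\mathcal H(X^0+u^s)$ at $u=0$ is

$$\frac\kappa\Delta-2\lambda\sqrt\beta\,\xi_s=\frac1\Delta\Big(\kappa-\frac{c\,\xi_s}{\sigma d}\Big).$$

It is negative with probability $Q(\kappa d/c)$, and then $X^0$ is not a coordinate-wise minimum. As $\epsilon\to0$ we have $d\to\infty$ and $Q(\kappa d/c)/Q(d)\to\infty$. So this probability eventually exceeds $\epsilon=2|S_0|Q(d)$. ∎

*Remark:* Let $s$ be a corner of $S_0$ with $\mathcal K1^s\ne0$, the border being free. The site lies in at most $k+1$ cliques and $0\le g<1$, so changing it raises $\Phi$ by less than $k+1$. A suitable $u$ lowers the data term by $\lambda\xi_s^2$. Hence, with $\lambda=\bar\lambda(c)$ and $d$ large, $X^0$ is not a coordinate-wise minimum when

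$$\frac{|\xi_s|}{\sigma}\ge\sqrt{\frac{k+1}{c}}\,\Big(d+\frac{\sqrt\beta\,\Delta}{2\sigma}\Big).$$

If $c>k+1$ and the other parameters are fixed, this event has probability greater than $\epsilon$ for all small $\epsilon$. This applies to $(k,c)=(2,5)$ and $(3,14)$.
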